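# On the Error Floor of Bayesian Network Approximation by Edge Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurate edge deletion can be on the parity networks that describe error-correcting codes, given a budget $S$ on the largest jointree cluster. These networks look ideal for the method of Choi, Chan and Darwiche, since the evidence can almost determine every variable. We show that the error per observation is nevertheless at least $S^{-\rho}$, up to powers of $\log S$, where $\rho$ is Viterbi's exponent for convolutional codes. The bound holds for every parity network, every fixed set of deleted edges, and every way of setting the new parameters from the evidence. Above the cutoff rate it is attained, both with true posteriors and by the iterative method. It extends, again tightly, to the later form of edge deletion that adds soft evidence. A main ingredient is an extension of Viterbi's lower bound from trellises to Bayesian networks with arbitrary jointrees and arbitrary tables.

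## 1 INTRODUCTION

When a Bayesian network is too connected for exact inference, one can delete edges until its jointree fits a given budget. [Choi *et al.*, 2005] proposed to replace the lost parent $Y$ of each deleted edge $Y \to X$ by a clone, whose prior is the posterior $Pr(Y|\mathbf e)$ or an iteratively computed estimate of it. When no node loses more than one parent, they proved for the first choice that

$$KL(Pr(.|\mathbf e),Pr'(.|\mathbf e)) \le \log\frac{Pr'(\mathbf e)}{Pr(\mathbf e)}+\sum_{Y\to X}ENT(Y|\mathbf e). \tag{1}$$

They observed that (1) is an equality in the parity networks used for error-correcting codes. They also measured, on benchmark networks, how the error depends on the largest cluster size, and at which size the method overtakes belief propagation.

Good codes provide a natural test of this proposal. Their posterior entropies are exponentially small, so every edge looks like a perfect candidate for deletion. We therefore ask: what is the best tradeoff between cluster size and error that edge deletion can achieve on such networks?

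The answer is a power law. At rates between the cutoff rate and capacity, the smallest achievable error with clusters of size $S$ is

$$S^{-\rho}(\log S)^{\pm O(1)},$$

where $\rho$ depends only on the rate and the observation noise. This is the error of a convolutional code that fits the same budget with no edges deleted. The lower bound does not decrease as the network grows, and it concerns evidence drawn from the network itself. Belief propagation, by contrast, can have vanishing error with clusters of size 32.

Two facts lie behind the lower bound. First, no network of positive rate with small clusters can be very certain of its roots, whatever its tables. Second, a parity network that has lost some edges cannot recover the missing certainty through its clones, even if they are given their true values.

Section 2 defines the setting. Section 3 bounds the certainty of networks with small clusters, and Section 4 derives the consequences for edge deletion. Section 5 shows that the bounds are attained. We review earlier work in Section 6 and conclude in Section 7. All proofs appear in the Appendix.

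## 2 DELETING EDGES FROM CODES

Logarithms are to base 2. We fix a noisy channel $W(e|x)$ with a binary input, finitely many outputs, and capacity $0<C<1$. The channel is symmetric: there is an involution $e\mapsto\bar e$ with $W(e|1)=W(\bar e|0)$. Random bit flips and random erasures are examples.

**Definition 1 (Observed Network)** *An observed network is a Bayesian network with*

- *hidden variables with finite domains, among them $k$ uniform binary roots $\mathbf U=U_1,\dots,U_k$, called message bits;*
- *$n\ge k$ observed leaves $\mathbf E=E_1,\dots,E_n$, called sensors, where $E_j$ has a single binary hidden parent $X_j$ and CPT $W$.*

*It is a parity network if every hidden variable other than the message bits is the sum modulo 2 of its parents, an empty sum being 0.*

A *world* is an instantiation of the hidden variables. A network has *cluster size at most $S$* if its hidden part has a jointree in which each cluster has at most $S$ instantiations.

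Our notion of deletion allows any rule for choosing the new parameters.

**Definition 2 (Compensated Deletion)** *Let $N$ be a parity network. Fix a set $D$ of $m$ edges between hidden variables, and a set $\mathbf A$ of hidden variables. For each edge $Y\to X$ in $D$, replace the parent $Y$ of $X$ by a new binary clone. Given evidence $\mathbf e$, give the clones any joint prior $q_{\mathbf e}$, and multiply by any nonnegative function $s_{\mathbf e}$ of $\mathbf A$, called soft evidence. The resulting posterior, assumed to be defined whenever $Pr(\mathbf e)>0$, is denoted $Pr'(.|\mathbf e)$.*

Both methods of [Choi *et al.*, 2005] have $\mathbf A=\emptyset$ and independent clones. In ED, each clone of $Y$ has prior $Pr(Y|\mathbf e)$. In the iterative method ID, the priors start uniform and are repeatedly reset to $Pr'(Y|\mathbf e)$. Definition 2 covers every iterate and every fixed point. It also covers ED-BP and ED-KL [Choi and Darwiche, 2006a; 2006b], where $\mathbf A$ is the set of deleted parents.

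The *skeleton* $N_0$ is the parity network obtained by simply dropping the edges in $D$, so that each node sums its remaining parents. The cluster size of a deletion is that of its skeleton.

To measure error, draw a world $w^*$ and evidence $\mathbf e$ from $N$. For a hidden variable $V$ with true value $v^*$, let

$$err(V)\stackrel{def}{=}\mathbb E\,Pr'(V\ne v^*|\mathbf e).$$

Our two overall measures are

$$ERR\stackrel{def}{=}\frac1n\Big(\sum_{i=1}^k err(U_i)+\sum_{j=1}^n err(X_j)\Big),\qquad 
\overline{KL}\stackrel{def}{=}\mathbb E\,KL(Pr(.|\mathbf e),Pr'(.|\mathbf e)),$$

where the divergence is over worlds. We write $ENT(.|\mathbf E)$ for conditional entropy in $N$, averaged over the evidence. A subscript 0 refers to exact inference in $N_0$, on evidence drawn from $N_0$.

Finally, we need the function of [Gallager, 1965]:

$$G(\rho)\stackrel{def}{=}-\log\sum_e\Big(\tfrac12W(e|0)^{\frac1{1+\rho}}+\tfrac12W(e|1)^{\frac1{1+\rho}}\Big)^{1+\rho}.$$

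It is smooth, concave and bounded on $\rho\ge0$, with $G(0)=0$ and $G'(0)=C$. Hence each rate $0<R<C$ determines a unique $\rho=\rho(R)>0$ such that

$$G(\rho)=\rho R.$$

We have $\rho<1$ exactly when $R$ exceeds the *cutoff rate* $R_0=G(1)$.

From now on, $R\in(0,C)$ is fixed. Each statement involving $S$ holds for all $S\ge S_0$, with constants $a$ and $S_0$ that depend only on $W$ and $R$ unless noted.

## 3 CERTAINTY AND CLUSTER SIZE

The entropy term of (1) is small when the evidence almost determines the deleted parents. Our first result says that such certainty about the message bits requires large clusters. It places no restriction on the CPTs of the other hidden variables.

**Theorem 1** *Every observed network with $k\ge Rn$ and cluster size at most $S$ satisfies*

$$\frac1n\sum_{i=1}^k\mathbb E\min_u Pr(U_i=u|\mathbf e)\ \ge\ S^{-\rho}(\log S)^{-a}.$$

The sum is the expected number of message bits whose most likely value is wrong. The same bound holds for $\frac1n\sum_i ENT(U_i|\mathbf E)$.

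The proof reveals a few clusters, which cuts the network into independent blocks with $O(\log S)$ sensors each. With probability about $S^{-\rho}$, the noise in a block imitates a worse channel, one that cannot carry the information left in the blocks.

## 4 QUALITY OF APPROXIMATION

Theorem 1 does not apply directly to an approximate network. Its tables depend on the evidence, and that evidence comes from a different network. Indeed, Appendix B shows that with AND gates, clones can pass the true answer to the roots. We now show that parity CPTs do not allow this.

### 4.1 ARBITRARY PARAMETERS

**Theorem 2** *Consider a compensated deletion from a parity network, with $k-|\mathbf A|\ge Rn$ and cluster size at most $S$. Then*

$$ERR\ \ge\ S^{-\rho}(\log S)^{-a}$$

*and*

$$\overline{KL}+ENT(\mathbf U|\mathbf E)\ \ge\ ENT_0(\mathbf U|\mathbf A,\mathbf E)\ \ge\ n\,S^{-\rho}(\log S)^{-a}.$$

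For a good code, $ENT(\mathbf U|\mathbf E)$ tends to zero, so at fixed $S$ the divergence grows linearly with $n$. Marginals suffer as well, because

$$\mathbb E\,KL(Pr(V|\mathbf e),Pr'(V|\mathbf e))\ge err(V)-ENT(V|\mathbf E).$$

The measure $ERR$ counts both message bits and transmitted bits. The message bits alone also have an error floor. Let

$$\epsilon(e)=\frac{\min_xW(e|x)}{\max_xW(e|x)},\qquad \bar\epsilon=\sum_eW(e|0)\,\epsilon(e).$$

**Theorem 3** *Let $\bar\rho$ be the exponent, at rate $R$, of the channel that erases its input with probability $\bar\epsilon$. Under the conditions of Theorem 2,*

$$\frac1n\sum_{i=1}^k\mathbb E\min_u Pr'(U_i=u|\mathbf e)\ \ge\ S^{-\bar\rho}(\log S)^{-a}.$$

*If $W$ is itself an erasure channel, then $\bar\rho=\rho$.*

This separates ED and ID from belief propagation. For erasure probabilities up to 0.95, [Pfister *et al.*, 2005, Theorem 2] give codes with rates arbitrarily close to capacity on which belief propagation has vanishing bit error. Each $X_j$ is the sum of $X_{j-1}$ and at most three message bits, so belief propagation uses tables with at most 32 entries. By Theorem 3, ED and ID cannot match it at any fixed cluster size.

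Belief propagation is itself a compensated deletion [Choi and Darwiche, 2006a], and Theorem 2 says what it must pay. For the error to vanish at bounded cluster size, soft evidence must be placed on at least $k-o(n)$ variables.

### 4.2 TRUE POSTERIORS

When the deleted parents are almost determined, the error of ED can be identified almost exactly.

**Theorem 4** *Apply ED to $m$ edges of a parity network. Let*

$$\delta=\sum_{Y\to X\in D}ENT(Y|\mathbf E),\qquad \kappa=\delta+\lambda\sqrt{mn\delta},$$

*where $\lambda$ is a suitable constant depending only on $W$. Then*

$$0\ \le\ \overline{KL}-\big(ENT_0(\mathbf U|\mathbf E)-ENT(\mathbf U|\mathbf E)\big)\ \le\ \kappa,$$

*and $|err(V)-err_0(V)|\le\kappa$ for every hidden variable $V$.*

Thus, on a good code, ED performs as if the deleted edges had never been part of the code. This also interprets the first term of (1). When no node loses two parents, (1) is an equality here. The expectation of $\log Pr'(\mathbf e)/Pr(\mathbf e)$ is then, up to $\kappa$, the information about $\mathbf U$ that the sensors lose when $N$ is replaced by $N_0$.

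## 5 ATTAINING THE BOUND

**Theorem 5** *Let $R_0<R<C$ and $0\le\gamma<C-R$, and allow the constants to depend on $\gamma$. For each $S\ge S_0$, there are parity networks with $n\to\infty$ and $ENT(\mathbf U|\mathbf E)\le2^{-\Omega(n)}$, and deletions from them, such that:*

- *the cluster size is at most $S$, $|\mathbf A|=\lfloor\gamma n\rfloor$, and $k-|\mathbf A|\ge Rn$;*
- *when $q_{\mathbf e}$ and $s_{\mathbf e}$ are products of true posterior marginals, both $ERR$ and $\overline{KL}/n$ are at most $S^{-\rho}(\log S)^a$.*

*For $\gamma=0$, this compensation is ED. In that case ID satisfies the same bounds, and reaches its fixed point after one update.*

The exponent in Theorem 2 is therefore exact above the cutoff rate. Soft evidence on $\gamma n$ variables is worth precisely a reduction of the rate by $\gamma$. The skeletons in the construction show that Theorem 1 is tight in the same range.

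For example, with erasure probability $1/2$ we have $R_0\approx0.415$ and $C=0.5$. At rate $0.45$ the exponent is about $0.58$. Asymptotically, each tenfold reduction in error then requires clusters about fifty times larger.

## 6 PREVIOUS WORK

[Choi *et al.*, 2005] gave a three-variable network in which $ENT(Y|\mathbf e)$ is small but the first term of (1) is large, using evidence of vanishing probability. [Choi and Darwiche, 2006a; 2006b] observed that a deleted parent loses the evidence arriving through its child, and added soft evidence for this reason. They related the resulting fixed points to belief propagation and characterized the stationary points of the KL–divergence. Our results quantify that loss on typical evidence, over all choices of parameters.

The exponent $\rho$ comes from [Viterbi, 1967], who bounded the error of convolutional codes from both sides, with exponents that agree above $R_0$. His lower bound extracts a block code from a stretch of the trellis and applies the sphere-packing bound. It also covers nonlinear trellis codes, as noted in [Merhav, 2019]. Theorem 1 follows the same plan on an arbitrary jointree. The choice of cost matters here, since unit-memory codes can improve on Viterbi's exponent if one counts only states, which correspond to separators [Thommesen and Justesen, 1983].

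For trees other than paths, the earlier bounds we know concern the distance properties of linear codes [Etzion *et al.*, 1999; Forney, 2003; Kashyap, 2009]. In particular, Kashyap showed that codes of bounded treewidth are not asymptotically good. He also showed that trellis width can exceed treewidth by a factor of order $\log n$. Converting a jointree into a trellis therefore does not give an error floor independent of $n$.

Our proofs borrow several techniques. The change of channel is due to [Haroutunian, 1968]. Applying it only to the observations on which one bit depends follows [Sahai and Grover, 2008]. Polynomial prefactors for block codes appear in, for example, [Altuğ and Wagner, 2014]. Theorem 3 uses the expansion of [Fortuin and Kasteleyn, 1972] and the inequality of [Harris, 1960]. Theorem 5 combines Viterbi's random convolutional codes with an outer code, as in [Forney, 1966].

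## 7 CONCLUSION

We determined, up to powers of $\log S$, the best error that edge deletion can achieve on parity networks with clusters of size $S$, at all rates between the cutoff rate and capacity. The limit is set by the edges that remain, however small the entropies of the deleted parents may be.

Two questions are left open. Below the cutoff rate our lower bounds still hold, but we do not know the exact exponent. Moreover, we fixed the deleted edges before seeing the evidence, as in the experiments of [Choi *et al.*, 2005]. Our bounds do not cover their further suggestion of letting the evidence select the edges.

## A PROOFS

By symmetry, we can generate the evidence from *noise* $z_1,\dots,z_n$, drawn independently from $W(.|0)$ and independently of the world. We set $e_j=z_j$ if $X_j=0$, and $e_j=\bar z_j$ otherwise. We write $H_2$ for the binary entropy function, which satisfies $2\min(p,1-p)\le H_2(p)\le2\sqrt p$.

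**Lemma 1** *Consider an observed network of cluster size at most $S$, a set $\mathbf A$ of binary hidden variables, and an integer $1\le L\le n$. There is a set $\mathbf B\supseteq\mathbf A$ of hidden variables with at most $2^{|\mathbf A|}S^{n/L}$ instantiations, and a partition of the other hidden variables into at most $3n/L$ blocks, such that no family meets two blocks and each block contains the parents of at most $L$ sensors.*

**Proof of Lemma 1.** Root the jointree, and assign each sensor to a cluster containing its parent. Repeatedly take a deepest cluster whose remaining subtree carries at least $L$ sensors, mark it, and discard that subtree. At most $n/L$ clusters are marked. Removing the marked clusters from the jointree leaves components that each carry fewer than $L$ sensors.

Let $\mathbf B$ be the union of $\mathbf A$ and the marked clusters. By the jointree property, every other variable occurs in just one component. This defines a partition, and no family meets two parts because each family lies in a cluster. Now merge two parts whenever both have at most $L/2$ sensors. At most $2n/L+1\le3n/L$ parts remain. △

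**Lemma 2** *For $S\ge S_0$ there is an integer $L=O(\log S)$ with the following property. In the setting of Lemma 1, suppose that $k-|\mathbf A|\ge Rn$. Let $V_1,\dots,V_t$, with $t\le2n$, be binary hidden variables that together with $\mathbf B$ determine $\mathbf U$. Writing $p(V)=\mathbb E\min_vPr(V=v|\mathbf b,\mathbf e)$, we have*

$$\sum_{i=1}^t p(V_i)\ \ge\ n\,S^{-\rho}(\log S)^{-O(1)}.$$

**Proof of Lemma 2.** *A worse channel.* Let $\sigma=1/(1+\rho)$ and $g(e)=\frac12W(e|0)^\sigma+\frac12W(e|1)^\sigma$. Define

$$\widetilde W(e|x)=2^{\rho R}\,W(e|x)^\sigma g(e)^\rho,\qquad Q(e)=2^{\rho R}g(e)^{1+\rho}.$$

Since $G(\rho)=\rho R$ and $g(e)=g(\bar e)$, the table $\widetilde W$ is a symmetric channel, and $Q$ is its output distribution under a uniform input. For $z$ in the support of $W(.|0)$, let $\iota(z)=\log(\widetilde W(z|0)/Q(z))$. Using $1-\sigma=\rho\sigma$, we get

$$\log\frac{\widetilde W(z|0)}{W(z|0)}=\rho\,(R-\iota(z)). \tag{2}$$

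The mean of $\iota$ under $\widetilde W(.|0)$ is the capacity $\widetilde C$ of $\widetilde W$. Put $\Delta=R-\widetilde C$. By (2), $\rho\Delta=KL(\widetilde W(.|0),W(.|0))$. If this were zero, we would have $\widetilde W=W$ and $R=\widetilde C=C$. Hence $\Delta>0$, and we set

$$L=\Big\lceil\frac{\log S+2\log\log S}{\Delta}\Big\rceil.$$

Call the noise of a block with $\ell$ sensors *central* if $|\sum_j\iota(z_j)-\ell\widetilde C|\le\lambda_1$. By the Berry–Esseen theorem, there are constants $\lambda_1,\lambda_2$ such that independent draws from $\widetilde W(.|0)$ are central with probability at least $1/(\lambda_2\sqrt L)$, for every $\ell\le L$. (This is immediate if $\iota$ is constant.)

Define a distribution $\widetilde{Pr}$ by keeping the distribution of the world, drawing the noise from $\widetilde W(.|0)$, and conditioning the noise of each block on being central.

*Under $\widetilde{Pr}$ the message is uncertain.* For any distribution on $\mathbf E$, the expected divergence of $\widetilde{Pr}(\mathbf E|w)$ from it bounds the mutual information between the world and $\mathbf E$. Using the product of copies of $Q$,

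$$\widetilde I(\mathbf U;\mathbf E)\le\widetilde{\mathbb E}\log\frac{\widetilde{Pr}(\mathbf e|w)}{\prod_jQ(e_j)}\le n\widetilde C+\frac{3n}L\Big(\lambda_1+\log(\lambda_2\sqrt L)\Big).$$

The entropy of $\mathbf B$ is at most $|\mathbf A|+(n/L)\log S$. Therefore, for $S\ge S_0$,

$$\begin{aligned}
\sum_i\widetilde{ENT}(V_i|\mathbf B,\mathbf E)&\ge\widetilde{ENT}(\mathbf U|\mathbf B,\mathbf E)\\
&\ge k-\widetilde I(\mathbf U;\mathbf E)-|\mathbf A|-\frac nL\log S\\
&\ge\frac nL\Big(L\Delta-\log S-\tfrac32\log L-O(1)\Big)\ \ge\ \frac nL .
\end{aligned}$$

*Returning to $Pr$.* Given $\mathbf B$, the blocks, each taken with its sensors, are independent. Under $Pr$ there is thus an optimal guess for $V_i$ that uses only $\mathbf b$ and the sensors of the block containing $V_i$. Let $F_i$ be the event that this guess is wrong, so that $Pr(F_i)=p(V_i)$. If $V_i\in\mathbf B$, let $F_i$ be empty.

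By Fano's inequality, $\widetilde{ENT}(V_i|\mathbf B,\mathbf E)\le2\widetilde{Pr}(F_i)^{1/2}$. As $t\le2n$, the Cauchy–Schwarz inequality gives

$$\sum_i\widetilde{Pr}(F_i)\ge\frac n{8L^2}.$$

The event $F_i$ depends only on the world and the noise of one block. By (2), each central value of that noise has probability under $\widetilde{Pr}$ at most

$$\lambda_2\sqrt L\;2^{\rho(L\Delta+\lambda_1)}=S^\rho(\log S)^{O(1)}$$

times its probability under $Pr$. Dividing by this factor proves the lemma. △

In Theorems 1–3 we may assume that $n\ge L$. Otherwise, take disjoint copies of the network and compensate each separately. This changes neither the cluster size nor any quantity per sensor.

**Proof of Theorem 1.** Apply Lemma 2 with $\mathbf A=\emptyset$ and $V_i=U_i$. Withholding $\mathbf B$ cannot reduce the error of an optimal guess. △

We now turn to parity networks. Let $K_y$ be the set of worlds that satisfy all parity equations when the clones take the values $y$. Then $K=K_0$ is the $k$-dimensional linear space of possible worlds of $N_0$, and every $K_y$ is a coset of $K$. Let $K^{\mathbf B}$ be the subspace of $K$ that vanishes on $\mathbf B$. For a world $d$, write $W(z|d)=\prod_jW(z_j|d_{X_j})$.

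Let $y^*$ be the true values of the deleted parents, so that $w^*\in K_{y^*}$. We describe a world $w$ and clone values $y$ by their differences from the truth, $d=w\oplus w^*$ and $f=y\oplus y^*$. By linearity and channel symmetry, their distribution under $Pr'(.|\mathbf e)$ is

$$\mu(d,f)\ \propto\ q_{\mathbf e}(f\oplus y^*)\;s_{\mathbf e}(d_{\mathbf A}\oplus w^*_{\mathbf A})\;[d\in K_f]\;W(z|d). \tag{3}$$

Summing over $f$ gives the property that drives the lower bounds:

$$\mu(d)=\alpha(d)\,W(z|d),\quad\text{where }\alpha(d\oplus c)=\alpha(d)\text{ for all }c\in K^{\mathbf A}. \tag{4}$$

Here $\alpha$ may depend on $w^*$ and $z$.

Similarly, for exact inference in $N_0$ given $\mathbf B$ and the evidence, the difference from the truth has distribution

$$\mu_{\mathbf B}(c)\propto W(z|c),\qquad c\in K^{\mathbf B}.$$

The noise has the same distribution in $N$ and $N_0$. Hence, for any set $\mathbf B$,

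$$p_0(V)=\mathbb E\min_v\mu_{\mathbf B}(c_V=v),\qquad ENT_0(\mathbf U|\mathbf B,\mathbf E)=-\mathbb E\log\mu_{\mathbf B}(0).$$

Since $\mathbf U$ determines the world in $N$, we also have

$$\overline{KL}+ENT(\mathbf U|\mathbf E)=-\mathbb E\log\mu(d=0). \tag{5}$$

**Proof of Theorem 2.** Apply Lemma 1 to $N_0$. Let $K'$ be the subspace of $K^{\mathbf A}$ that vanishes on all the $X_j$. Elements of $K$ are determined by their message bits, so there is a set $\mathbf J$ of message bits such that $K'$ projects bijectively onto $\{0,1\}^{\mathbf J}$. Then $\mathbf J$, $\mathbf A$ and the $X_j$ determine $\mathbf U$ in $N_0$. Lemma 2 gives

$$\frac{|\mathbf J|}2+\sum_jp_0(X_j)\ \ge\ n\,S^{-\rho}(\log S)^{-O(1)}. \tag{6}$$

Each $U_i\in\mathbf J$ is flipped by some element of $K'$. By (4), adding that element preserves $\mu$, so $err(U_i)=1/2$.

Next, fix a block $\beta$, and let $K(\beta)$ be the subspace of $K$ that vanishes outside $\beta$. No parity equation involves two blocks, so $K^{\mathbf B}$ is the direct sum of the spaces $K(\beta)$. The component in $K(\beta)$ of a draw from $\mu_{\mathbf B}$ therefore has probabilities proportional to $W(z|c)$.

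Let $\Omega$ be the event that $d$ vanishes at all sensor parents in $\beta$. We claim that, for each $X_j\in\beta$,

$$\mu(\text{not }\Omega)\ \ge\ \mu_{\mathbf B}(c_{X_j}=1).$$

To see this, condition $\mu$ on a coset of $K(\beta)$. If the coset misses $\Omega$, the left side becomes 1. Otherwise the coset contains some $d^\circ\in\Omega$. By (4), the conditional probability of $d^\circ\oplus c$ is then proportional to $W(z|c)$, and $d^\circ\oplus c\notin\Omega$ whenever $c_{X_j}=1$. This proves the claim.

Taking expectations and applying a union bound,

$$p_0(X_j)\le\sum_{j':\,X_{j'}\in\beta}err(X_{j'}).$$

Each block has at most $L$ sensors, and $p_0(X_j)=0$ for $X_j\in\mathbf B$. The left side of (6) is therefore at most $L\,n\,ERR$. This proves the first bound.

For the second, (4) gives $\mu(0)\le W(z|0)/\sum_{c\in K^{\mathbf A}}W(z|c)=\mu_{\mathbf A}(0)$. By (5),

$$\overline{KL}+ENT(\mathbf U|\mathbf E)\ge ENT_0(\mathbf U|\mathbf A,\mathbf E).$$

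Conditioning further on all the $X_j$ shows that the right side is at least $\dim K'=|\mathbf J|$. Conditioning instead on $\mathbf B$ shows that it is at least

$$\sum_\beta ENT_0(\beta|\mathbf B,\mathbf E)\ge\frac2L\sum_jp_0(X_j).$$

The average of these two bounds is at least $1/L$ times the left side of (6). △

**Proof of Theorem 3.** We have $\bar\epsilon>0$ because $C<1$. Moreover,

$$1-C=\sum_eW(e|0)\,H_2\Big(\frac{\epsilon(e)}{1+\epsilon(e)}\Big)\ge\bar\epsilon .$$

Thus $R$ is below the capacity $1-\bar\epsilon$ of the erasure channel, and $\bar\rho$ is defined.

Fix $\mathbf e$, and let $\hat x_j$ maximize $W(e_j|x)$. As a function of $x$,

$$W(e_j|x)\ \propto\ \epsilon(e_j)+(1-\epsilon(e_j))\,[x=\hat x_j].$$

Let $I$ be a random set that contains each $j$ independently with probability $1-\epsilon(e_j)$. Give a world $w$ the weight $s_{\mathbf e}(w_{\mathbf A})\sum_yq_{\mathbf e}(y)[w\in K_y]$, which is invariant under $K^{\mathbf A}$. Let $Z(I)$ be the total weight of the worlds with $X_j=\hat x_j$ for all $j\in I$, and let $Z_u(I)$ be the part of it with $U_i=u$. Expanding the product over sensors gives

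$$Pr'(U_i=u|\mathbf e)=\frac{\mathbb E_IZ_u(I)}{\mathbb E_IZ(I)}.$$

Say that $I$ *frees* $U_i$ if some $c\in K^{\mathbf A}$ has $c_{U_i}=1$ and $c_{X_j}=0$ for all $j\in I$. In that case $Z_u(I)=Z(I)/2$. Both $Z(I)$ and the indicator of this event decrease as $I$ grows. By Harris's inequality, two decreasing functions of independent bits have nonnegative covariance. Hence, for both values $u$,

$$Pr'(U_i=u|\mathbf e)\ge\tfrac12\,\mathbb P(I\text{ frees }U_i).$$

Now average over $\mathbf e$. The numbers $\epsilon(e_j)=\epsilon(z_j)$ are independent with mean $\bar\epsilon$, so $I$ is distributed as the set of unerased positions of the erasure channel. The right side becomes the error of an optimal guess for $U_i$ in $N_0$, given $\mathbf A$ and the outputs of that channel. Since $\mathbf B\supseteq\mathbf A$, Lemma 2 for that channel, with $V_i=U_i$, completes the proof. △

**Proof of Theorem 4.** The lower bound on $\overline{KL}$ was shown above without using any assumption on rate or cluster size.

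Let $\eta_r=1-Pr(y_r^*|\mathbf e)$ be the prior probability that clone $r$ is wrong, and put

$$q(f)=\prod_r\eta_r^{f_r}(1-\eta_r)^{1-f_r},\qquad Z_f=\sum_{d\in K_f}W(z|d),\qquad\Lambda=\sum_fq(f)\frac{Z_f}{Z_0}.$$

By (3), $\mu(f=0)=q(0)/\Lambda$. Also, $-\mathbb E\log q(0)=\delta$. We now bound $\mathbb E\log\Lambda$.

For each $f$, the function $2^{-k}Z_f$ is a distribution over $z$. For $c\in K$, replacing $z_j$ by $\bar z_j$ wherever $c_{X_j}=1$ leaves every $Z_f$ unchanged. So $Z_f/Z_0$ has the same mean under all the distributions $W(.|c)$ with $c\in K$, and hence under their average $2^{-k}Z_0$. This gives $\mathbb E\,Z_f/Z_0\le1$.

For $\tau>0$, let $\Lambda_\tau=\sum_f\tau^{|f|}Z_f/Z_0$, where $|f|$ counts the ones in $f$. Then $\Lambda_\tau\ge1$, and Jensen's inequality gives

$$\mathbb E\log\Lambda_\tau\le m\log(1+\tau)\le2m\tau.$$

If all $\eta_r\le\tau$, then $\Lambda\le\Lambda_\tau$. Since $\eta\le-\log(1-\eta)$, Markov's inequality shows that this condition fails with probability at most $\delta/\tau$. In every case, $\Lambda\le2^k/W(z|0)\le2^{\lambda_3n}$ for a constant $\lambda_3$. Hence

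$$\mathbb E\log\Lambda\le2m\tau+\lambda_3n\delta/\tau.$$

Taking $\tau=\sqrt{n\delta/m}$, or $\tau\to0$ if $\delta=0$, yields $-\mathbb E\log\mu(f=0)\le\kappa$ with $\lambda=2+\lambda_3$.

Given $f=0$, the distribution of $d$ is $\mu_\emptyset$. Thus $\mu(d=0)\ge\mu(f=0)\,\mu_\emptyset(0)$, and (5) gives the upper bound on $\overline{KL}$. The total variation distance between the distribution of $d$ and $\mu_\emptyset$ is at most $1-\mu(f=0)\le-\log\mu(f=0)$. This gives the bound on $err(V)$. △

**Proof of Theorem 5.** Call a binary word $c$ a *rival* if $\prod_jW(z_j|c_j)\ge\prod_jW(z_j|0)$. We use the bound of [Gallager, 1965] in the following form. Suppose that a collection of $P$ random words is independent of the noise, and each word is uniform on $\{0,1\}^\ell$. Then, for $0\le\xi\le1$,

$$\mathbb P(\text{some word is a rival})\le P^\xi\,2^{-\ell G(\xi)}. \tag{7}$$

To obtain it, fix $z$ and apply Markov's inequality to each likelihood ratio raised to the power $1/(1+\xi)$. Then raise the union bound to the power $\xi$ and average over $z$.

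*A segment.* Let $\nu=\lfloor\log S\rfloor-1$, $R'=R(1+2/\nu)$ and $\rho'=\rho(R')$. For large $S$ we have $R'+\gamma<C$ and $\rho'<1$. Since $G'(\rho)<R$, the implicit function theorem gives $\rho'=\rho-O(1/\nu)$.

A segment has $\nu^2$ message bits. For $t=1,\dots,\nu^2+\nu-1$, window $t$ consists of the bits with indices in $(t-\nu,t]$. It has $\lfloor t/R'\rfloor-\lfloor(t-1)/R'\rfloor$ sensors. Each sensor has its own parent, which sums an independent, uniformly random subset of the window. Clusters formed by one window and one sensor parent give a jointree of cluster size at most $2^{\nu+1}\le S$. The number of sensors, $n_0=\lfloor(\nu^2+\nu-1)/R'\rfloor$, satisfies

$$R(n_0+1)\le\nu^2\le R'n_0-1. \tag{8}$$

Split a nonzero message into *bursts* wherever consecutive ones are at least $\nu$ apart. Different bursts touch disjoint windows. So if the word of the message is a rival, the word of one of its bursts is too.

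At most $2^{i'-i}$ bursts begin at $i$ and end at $i'$. Each has a word that is uniform on the sensors of windows $i,\dots,i'+\nu-1$ and zero elsewhere. There are at least $(i'-i+\nu)/R'-1$ such sensors. By (7) with $\xi=\rho'$, one of these words is a rival with probability at most $2^{1-\rho'\nu}$. Summing over $i$ and $i'$, we can fix a segment whose most likely message is wrong with probability at most

$$\varepsilon=2\nu^42^{-\rho'\nu}=O(\nu^4S^{-\rho}).$$

A draw from the posterior is wrong at most twice as often as the most likely value. Hence $err_0(V)\le2\varepsilon$ for every variable of the segment. By Fano's inequality, its message has conditional entropy at most $H_2(\varepsilon)+\varepsilon\nu^2$.

*The network.* Take $M$ copies of the segment, with $M\to\infty$. Add a message bit $U_0$ and

$$n_1=\big\lceil2M\big(H_2(2\varepsilon)+2\varepsilon\nu^2\big)/R_0\big\rceil$$

extra sensors. Each has its own parent, which sums $U_0$ and a uniformly random subset of the segment message bits. Now $n=Mn_0+n_1$. Finally, add a set $\mathbf A$ of $\lfloor\gamma n\rfloor$ message bits, and make each of them a parent of each $X_j$ independently with probability $1/2$.

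Delete all edges out of $\mathbf A$ and all edges into the parents of the extra sensors. The hidden part of the skeleton consists of the segments and isolated variables, so its cluster size is at most $S$. For large $S$ and $M$,

$$n_1\le M\,S^{-\rho}(\log S)^{O(1)}\le M.$$

By (8), we then have $k-|\mathbf A|\ge Rn$ and $k\le(R'+\gamma)n$.

*The true posterior is concentrated.* We show that, with probability $1-2^{-\Omega(n)}$ over the construction and the noise, no nonzero message has a rival word. A message that is nonzero on $\mathbf A$ has a uniform word. Since $R'+\gamma<G'(0)$, the bound (7) with small $\xi$ handles all such messages.

For the remaining messages, it suffices to give a decoder with error $2^{-\Omega(n)}$ when $\mathbf A$ is known. Indeed, the optimal decoder with random tie-breaking errs with probability at least $1/2$ whenever a rival exists.

First decode each segment separately. By the Chernoff bound, with probability $1-2^{-\Omega(n)}$ at most $2\varepsilon M$ segments are wrong. List all messages that differ from the result in at most $2\varepsilon M$ segments, with either value of $U_0$. The list has at most $2\cdot2^{n_1R_0/2}$ members. Choose the member that best explains the extra sensors.

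The list is independent of the subsets and noise of the extra sensors. If a member is wrong on some segment, its word on those sensors differs from the true word by a uniform word. By (7) with $\xi=1$, such members cause an error with probability at most $2\cdot2^{-n_1R_0/2}$. A member that is wrong only at $U_0$ differs by the all-ones word. That word is a rival with probability at most $\big(\sum_e\sqrt{W(e|0)W(e|1)}\big)^{n_1}$, and the base is below 1 because $C>0$. As $n_1=\Omega(n)$ for fixed $S$, both probabilities are exponentially small.

We can therefore fix the random choices so that the optimal decoding error is $2^{-\Omega(n)}$. Fano's inequality gives $ENT(\mathbf U|\mathbf E)\le2^{-\Omega(n)}$.

*True posteriors.* We have $m\le n^2$ and $\delta\le m\,ENT(\mathbf U|\mathbf E)$, so $\kappa\to0$ in Theorem 4. The variables of $\mathbf A$ are isolated after deletion. Soft evidence therefore only changes their posteriors, from uniform to the true marginals. This lowers their contribution to (5) from $|\mathbf A|$ to $o(1)$, and their total error to $o(1)$. The parents of the extra sensors are constant in $N_0$, so they have $err_0=0$. Theorem 4 now gives

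$$ERR\le4\varepsilon+o(1),\qquad\overline{KL}\le M\big(H_2(\varepsilon)+\varepsilon\nu^2\big)+1+o(1).$$

*The iterative method.* Let $\gamma=0$. No clone feeds a segment, so at every iteration each segment has its exact posterior given its own sensors. The isolated bit $U_0$ stays uniform. The clone priors are thus constant after one update. Since the clones of $U_0$ are uniform, the parents of the extra sensors have independent uniform priors. Each contributes at most 1 to $n\,ERR$, and $1-C$ to (5). The two bounds above increase by at most $n_1/n$ and $n_1$, respectively, which proves the theorem. △

## B EXAMPLE

We show that the error floor of Section 4 can fail for CPTs other than parity. Let $W$ be an erasure channel, and take the networks of Theorem 5 with $\gamma=0$. Give each message bit $U$ a child $\hat U$ that copies it. Number the message bits from 1 to $k$, and add a chain

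$$T_0=1,\qquad T_i=T_{i-1}\wedge[U_i=\hat U_i].$$

Attach $\lceil\sqrt n\rceil$ new sensors to $T_k$. The rate changes by $o(1)$. Since $T_k$ always equals 1, the true posteriors of the old variables are unaffected.

Now apply ED to all the edges $U_i\to\hat U_i$ and all the old edges between hidden variables. The largest remaining clusters are $\{T_{i-1},T_i,U_i,\hat U_i\}$, of size 16. Unless every new sensor is erased, the evidence forces $T_k=1$, and hence $U_i=\hat U_i$ for all $i$. In the approximate network, $U_i$ has a uniform prior and $\hat U_i$ has prior $Pr(U_i|\mathbf e)$. Thus, with probability tending to 1,

$$Pr'(U_i|\mathbf e)=Pr(U_i|\mathbf e)\quad\text{for all }i.$$

The average error on the message bits therefore tends to zero at constant cluster size.
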